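\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tZ}{\widetilde{Z}}

\begin{document}

\title{\bf A Short Proof of the Policy-Gradient Representation for
Continuous-Time Markov Regime-Switching Systems}
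\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the trajectory policy-gradient (PG) representation of
Zhang, Li and Zhang for regime-switching diffusions. The value of a perturbed
policy is written as the value of the current policy for a modified reward. The
parameter then appears only in an integrand, under a fixed law, and the product
rule gives the gradient. The proof uses no equation for the gradient, no mixed
derivatives of the value function, and no stability of the state law with
respect to the policy. We also prove the policy evaluation (PE) results on which
the representation rests. The same argument allows action-dependent switching
rates and, under bounds on the spatial derivatives of the value function, proves
its differentiability in the parameter.
\end{abstract}

\section{Introduction}

An actor-critic method alternates between estimating the value of a randomized
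policy and moving the policy parameter along the gradient of that value. When
the dynamics are unknown, this gradient must be expressed through quantities
that can be read from a trajectory. For diffusions, in the exploratory framework
of \citet{wang2020}, the two tasks were treated by \citet{jia2022a,jia2022b}.
\citet{zhang2026} extended the theory to diffusions modulated by a finite Markov
chain. Their main result, which underlies their actor updates, represents the
gradient as the expected integral of the policy score against the
temporal-difference increment, plus a term coming from the regularizer.

Proofs of such formulas mostly follow one of two lines. The first differentiates
the PE equation in the parameter \citep{jia2022b,zhang2026}. This produces a
second equation, a coupled system in the presence of regimes, whose unknown is
the gradient. That system is solved by applying It\^o's formula to the gradient.
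The gradient must therefore be of class $C^{1,2}$, and the parameter derivative
must commute with the derivatives in time and space.

The second line starts from the performance-difference lemma of
\citet{kakade2002}. In \citet{zhao2023} and \citet{hernandez2026}, the advantage
of the current policy is integrated against the occupation measure of the
perturbed policy. No second equation appears, but the measure moves with the
parameter, and \citet{hernandez2026} control it by SDE stability estimates.
Related arguments cover deterministic policies \citep{cheng2025} and
jump-diffusions \citep{guo2026}. \citet{sethi2024} combine the lemma with
elliptic estimates for nondegenerate exit-time problems. For earlier martingale
methods in the sensitivity analysis of diffusions, see \citet{gobet2005}.

This paper shows that the second equation and the moving measure can both be
avoided. Let $J^\psi$, $\cR^\psi$ and $\cG^\psi$ denote the value, the running
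reward and the discounted generator at the parameter $\psi$, and let $\phi$ be
the current parameter. The PE equation $\cG^\psi J^\psi+\cR^\psi=0$ can be
written as
\[
 -\cG^\phi J^\psi=\cR^\psi+(\cG^\psi-\cG^\phi)J^\psi .
\]
Thus $J^\psi$ is the value of the right-hand side under the \emph{current}
dynamics. The operator $\cG^\psi-\cG^\phi$ vanishes at $\psi=\phi$. To
differentiate this reward at $\phi$, one therefore never differentiates the
function on which the operator acts.

The identity itself is not new. Once integrated, it is Duhamel's formula, or the
performance-difference lemma with the two policies exchanged, and it is akin to
reward shaping \citep{ng1999}. Our contribution is to use it in this direction,
stopped on compact sets, and so obtain the theorem of \citet{zhang2026} with
their integrability conditions and with less smoothness. The diffusion
coefficient may be controlled and degenerate. The final passage from the
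generator to observed increments is that of \citet{jia2022b} and
\citet{zhang2026}, and the arguments for PE are standard ones, included for
completeness. No result of these papers is used.

Section~\ref{sec:form} sets up the model. Section~\ref{sec:PE} treats policy
evaluation. Section~\ref{sec:PG} proves the PG representation and two
extensions, and Section~\ref{sec:concl} concludes.

\section{Problem formulation and Preliminaries}\label{sec:form}

Fix $T>0$, $\beta\ge0$, $\gamma\ge0$, and an action space $\cA$ with a reference
measure $\lambda$. Let $\alpha$ be a Markov chain on $\cM=\{1,\dots,L\}$ with
generator $(q_{ij})$, and let $W$ be an independent Brownian motion. Put
$\cZ=[0,T]\times\R^d\times\cM$ and $\cZ^\circ=[0,T)\times\R^d\times\cM$. For an
initial point $z=(t,x,i)$, write $D_s=e^{-\beta(s-t)}$. A \emph{controlled
realization} from $z$ consists of a predictable action process $(a_s)$ and a
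solution of
\begin{equation}\label{eq:sde}
 dX_s=b(Z_s,a_s)\,ds+\sigma(Z_s,a_s)\,dW_s,\qquad
 Z_s:=(s,X_s,\alpha_s),\qquad Z_t=z,
\end{equation}
in a filtration for which $W$ is a Brownian motion and $\alpha$ has the rates
$q_{ij}$. The running and terminal rewards are $r(z,a)$ and $h(x)$. The
following conditions are in force throughout.

\begin{assumption}\label{ass:model}
The functions $b,\sigma,r,h$ are continuous. The coefficients $b,\sigma$ are
Lipschitz and of linear growth in $x$, uniformly in $(t,i,a)$. The rewards $r,h$
have polynomial growth.
\end{assumption}

Let $\cC$ be the class of continuous functions on $\cZ$ that are $C^{1,2}$ on
$\cZ^\circ$ in each regime. For $u\in\cC$, set
\[
 \cL^au(z)=u_t(z)+b(z,a)^\top u_x(z)
 +\tfrac12\operatorname{tr}\big[\sigma\sigma^\top(z,a)u_{xx}(z)\big]
 +\sum_{j}q_{ij}u(t,x,j),\qquad \cG^a=\cL^a-\beta .
\]
Collect $u_t(z)$, $u_x(z)$, $u_{xx}(z)$ and $(u(t,x,j))_{j\in\cM}$ in one vector
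$\partial u(z)$, and their coefficients in $\cG^a$ in a vector $k(z,a)$. Then
$\cG^au(z)=k(z,a)\cdot\partial u(z)$.

A policy is a measurable family of probability densities $\pi(\cdot\mid z)$ with
respect to $\lambda$. Given a regularizer $p$, define
\begin{gather*}
 \ell^\pi(z,a)=r(z,a)+\gamma p\big(z,a,\pi(\cdot\mid z)\big),\qquad
 \cR^\pi=\int_\cA\ell^\pi\pi\,d\lambda,\qquad
 k^\pi=\int_\cA k\,\pi\,d\lambda,\\
 \cG^\pi u=k^\pi\cdot\partial u,\qquad \cL^\pi=\cG^\pi+\beta .
\end{gather*}
The \emph{relaxed process} $\tZ_s=(s,\tX_s,\alpha_s)$ has generator $\cL^\pi$.
That is, $d\tX_s=\tilde b(\tZ_s)\,ds+\tilde\sigma(\tZ_s)\,d\widetilde W_s$, where
$\tilde b=\int b\,\pi\,d\lambda$ and
$\tilde\sigma\tilde\sigma^\top=\int\sigma\sigma^\top\pi\,d\lambda$.

\begin{definition}\label{def:adm}
A policy $\pi$ is admissible if
\begin{itemize}
\item[(i)] $z\mapsto\pi(\cdot\mid z)$ is continuous in total variation;
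\item[(ii)] the martingale problem for $\cL^\pi$ has a unique solution
$\mathbb P_z^\pi$ from every $z$;
\item[(iii)] $\int|\ell^\pi|\pi\,d\lambda$ has polynomial growth in $x$, and
$\cR^\pi$ is continuous.
\end{itemize}
\end{definition}

We have kept only the parts of Definition~2.1 of \citet{zhang2026} that we need.
Continuity of $\cR^\pi$ is not listed there, but it is used in their derivation
of the pointwise PE equation, and we use it only in Section~\ref{sec:PE}. By (i)
and Assumption~\ref{ass:model}, $k^\pi$ is continuous. The value function is
\[
 J(z;\pi)=\E_z^\pi\Big[\int_t^TD_s\cR^\pi(\tZ_s)\,ds+D_Th(\tX_T)\Big].
\]

We rely on three textbook facts. First, the solutions of a well-posed martingale
problem form a Markov family \citep[Section~4.4]{ethier1986}. Second, linear
growth of the coefficients gives
\begin{equation}\label{eq:mom}
 \E_z^\pi\sup_{t\le s\le T}|\tX_s|^m\le C_m(1+|x|^m),\qquad m\ge2,
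\end{equation}
so $J(\cdot\,;\pi)$ is finite and has polynomial growth. Third, for $u\in\cC$,
It\^o's formula on $[t,T)$ reads
\begin{equation}\label{eq:ito}
 du(\tZ_s)=\cL^\pi u(\tZ_s)\,ds+(u_x^\top\tilde\sigma)(\tZ_{s-})\,d\widetilde W_s
 +\sum_{l\ne j}\big[u(s,\tX_s,j)-u(s,\tX_s,l)\big]d\widetilde N_{lj}(s),
\end{equation}
where $\widetilde N_{lj}$ is the compensated number of jumps from $l$ to $j$.
Likewise, along \eqref{eq:sde},
\begin{equation}\label{eq:ito2}
 du(Z_s)=\cL^{a_s}u(Z_{s-})\,ds+dM^u_s
\end{equation}
with a local martingale $M^u$. See \citet{mao2006} for the last two facts.

For large $n$, let $\tau_n=(T-1/n)\wedge\inf\{s\ge t:|\tX_s|\ge n\}$. Then
$\tau_n\uparrow T$, and up to time $\tau_n$ the process $\tZ$ stays in a compact
subset of $\cZ^\circ$. By \eqref{eq:ito}, the process
$D_su(\tZ_s)-\int_t^sD_{s'}\cG^\pi u(\tZ_{s'})\,ds'$ is a local martingale, and
it is bounded up to $\tau_n$. This gives Dynkin's formula: for $u\in\cC$ and
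every stopping time $t\le\tau\le\tau_n$,
\begin{equation}\label{eq:dynkin}
 u(z)=\E_z^\pi\Big[D_\tau u(\tZ_\tau)-\int_t^\tau D_s\,\cG^\pi u(\tZ_s)\,ds\Big].
\end{equation}

\section{Policy Evaluation under regime-switching}\label{sec:PE}

Fix an admissible policy $\pi$, and write $J=J(\cdot\,;\pi)$ and $\cR=\cR^\pi$.
From this section, the PG proof needs only equation \eqref{eq:PE}. The remaining
statements complete the PE characterization of \citet{zhang2026}.

\subsection{The martingale characterization of policy evaluation}

For a function $v$ on $\cZ$, put
\[
 Y^v_s=D_sv(\tZ_s)+\int_t^sD_{s'}\cR(\tZ_{s'})\,ds' .
\]
Let $(\mathcal F_s)$ be the augmented natural filtration of $\tZ$. The Markov
property gives $Y^J_s=\E_z^\pi[Y^J_T\mid\mathcal F_s]$, so $Y^J$ is a
martingale. We compare it with \eqref{eq:dynkin} by the usual exit-time argument
of dynamic programming; see, for example, \citet{touzi2013}.

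\begin{lemma}\label{lem:touch}
Suppose that $J$ is continuous, and let $z=(t,x,i)\in\cZ^\circ$. If $u\in\cC$
satisfies $u(z)=J(z)$, and $u\ge J$ near $(t,x)$ in every regime, then
$(\cG^\pi u+\cR)(z)\ge0$. The same holds with both inequalities reversed.
\end{lemma}

\begin{proof}
Suppose that $(\cG^\pi u+\cR)(z)<0$. Choose a compact neighborhood $B$ of
$(t,x)$ in $[0,T)\times\R^d$ such that $u\ge J$ on $B\times\cM$ and
$\cG^\pi u+\cR<0$ on $B\times\{i\}$. Let $\tau$ be the first time at which
$\alpha$ jumps or $(s,\tX_s)$ leaves the interior of $B$. Then $\tau>t$ almost
surely. Subtracting $J(z)=\E_z^\pi Y^J_\tau$ from \eqref{eq:dynkin} gives the
contradiction
\[
 0=\E_z^\pi\Big[D_\tau(u-J)(\tZ_\tau)
 -\int_t^\tau D_s(\cG^\pi u+\cR)(\tZ_s)\,ds\Big]>0 .
\]
The reversed case is symmetric.
\end{proof}

\begin{theorem}[Policy evaluation]\label{thm:PE}
\leavevmode
\begin{itemize}
\item[(i)] A measurable function $v$ of polynomial growth with $v(T,x,i)=h(x)$
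equals $J$ if and only if $Y^v$ is a $\mathbb P_z^\pi$-martingale for every $z$.
\item[(ii)] If $J\in\cC$, then
\begin{equation}\label{eq:PE}
 \cG^\pi J+\cR=0\quad\text{on }\cZ^\circ .
\end{equation}
In this case, with $\Delta_j(s)=J(s,\tX_s,j)-J(\tZ_{s-})$,
\begin{align*}
 dY^J_s&=D_s\Big[(J_x^\top\tilde\sigma)(\tZ_{s-})\,d\widetilde W_s
 +\sum_{l\ne j}\Delta_j(s)\,d\widetilde N_{lj}(s)\Big],\\
 d\langle Y^J\rangle_s&=D_s^2\Big[|\tilde\sigma^\top J_x|^2(\tZ_{s-})
 +\sum_jq_{\alpha_{s-}j}\Delta_j(s)^2\Big]ds .
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
We have seen that $Y^J$ is a martingale. Conversely, if $Y^v$ is a martingale,
then $v(z)=\E_z^\pi Y_T^v=J(z)$. Equation \eqref{eq:PE} follows from both halves
of Lemma~\ref{lem:touch} with $u=J$. Inserting it in \eqref{eq:ito} gives
$dY^J$. The bracket follows because $\widetilde W$ and the $\widetilde N_{lj}$
are mutually orthogonal, with
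$d\langle\widetilde N_{lj}\rangle_s=\mathbf 1_{\{\alpha_{s-}=l\}}q_{lj}\,ds$.
\end{proof}

\subsection{The viscosity characterization}

As usual for weakly coupled systems, a test function in regime $i$ replaces only
the derivatives in the $i$th equation.

\begin{proposition}\label{prop:visc}
The function $J$ is a continuous viscosity solution of \eqref{eq:PE} with
polynomial growth and terminal value $h$. Hence, if there is only one such
solution, it is $J$.
\end{proposition}

\begin{proof}
Let $z_n=(t_n,x_n,i)\to z$. Under $\mathbb P^\pi_{z_n}$, extend $(\tX,\alpha)$
as a constant to $[0,t_n]$. By \eqref{eq:mom} and the Burkholder--Davis--Gundy
inequality, $\E^\pi_{z_n}|\tX_s-\tX_{s'}|^4\le C|s-s'|^2$ uniformly in $n$. The
laws of $\alpha$ converge, since only its starting time changes. The joint laws
are therefore tight. For smooth $u$ with compact support, $\cL^\pi u$ is bounded
and continuous, and on $[t,T]$ the process
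$u(\tZ_s)-\int_t^s\cL^\pi u(\tZ_{s'})\,ds'$ is within $C|t_n-t|$ of a
martingale. So every limit law solves the martingale problem from $z$, and equals
$\mathbb P_z^\pi$. The discounted payoff from time $t$ is a continuous
functional of the path. It is bounded in $L^2(\mathbb P^\pi_{z_n})$, and its
mean is $J(z_n)+O(|t_n-t|)$. Thus $J(z_n)\to J(z)$.

Now let a test function $w$ touch $J(\cdot,\cdot,i)$ from above at $(t,x)$. Apply
Lemma~\ref{lem:touch} to the function equal to $w$ in regime $i$ and to the
constant $J(t,x,j)+\varepsilon$ in each regime $j\ne i$. Letting
$\varepsilon\downarrow0$ gives the subsolution inequality. Touching from below,
with $-\varepsilon$, gives the supersolution inequality.
\end{proof}

\section{Policy Gradient under regime-switching}\label{sec:PG}

\subsection{The trajectory representation}

Let $(\pi^\psi)$ be admissible policies, indexed by an open subset of a Euclidean
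space, whose densities are positive and $C^1$ in $\psi$. We replace the
superscript $\pi^\psi$ by $\psi$, and write $J^\psi=J(\cdot\,;\pi^\psi)$ and
$p^\psi(z,a)=p(z,a,\pi^\psi(\cdot\mid z))$. Fix a parameter $\phi$. The symbol
$\nabla$ denotes the derivative in $\psi$ at $\psi=\phi$. Set
\[
 S(z,a)=\nabla\log\pi^\psi(a\mid z),\qquad
 \check r(z,a)=S(z,a)\big[\cG^aJ^\phi(z)+\ell^\phi(z,a)\big]
 +\gamma\nabla p^\psi(z,a).
\]

\begin{assumption}\label{ass:reg}
The following hold for $\psi$ near $\phi$.
\begin{itemize}
\item[(i)] $J^\psi\in\cC$, and $g:=\nabla J^\psi$ exists and is continuous on
$\cZ$.
\item[(ii)] At each point of $\cZ^\circ$, $\partial J^\psi\to\partial J^\phi$ as
$\psi\to\phi$. On each compact subset of $\cZ^\circ$,
\[
 |J^\psi-J^\phi|+|\cG^\phi(J^\psi-J^\phi)|\le C|\psi-\phi| .
\]
\item[(iii)] The policy integrals $k^\psi$ and $\cR^\psi$ can be differentiated
at $\phi$ under the integral sign.
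\item[(iv)] For the initial point $z$,
\[
 \E_z^\phi\Big[\sup_{t\le s\le T}|g(\tZ_s)|+\int_t^T\!\!\int_\cA
 |\check r(\tZ_s,a)|\,\pi^\phi(a\mid\tZ_s)\,\lambda(da)\,ds\Big]<\infty .
\]
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:occ}
The pair $(Z,a)$ is a controlled realization from $z$ such that, for every
bounded measurable $f$,
\begin{equation}\label{eq:occ}
 \E\int_t^Tf(Z_{s-},a_s)\,ds
 =\E_z^\phi\int_t^T\!\!\int_\cA f(\tZ_s,a)\,\pi^\phi(a\mid\tZ_s)\,\lambda(da)\,ds .
\end{equation}
Moreover, $\int_t^TD_sS(Z_{s-},a_s)\,dM_s^{J^\phi}$ is integrable with mean zero.
\end{assumption}

\begin{remark}
Assumptions~\ref{ass:reg}(iv) and~\ref{ass:occ} are the integrability and
occupation-matching hypotheses of \citet[Section~4]{zhang2026}. Conditions
(i)--(iii) are the part that we use of their hypothesis of sufficient smoothness
in $(t,x,\phi)$. Indeed, (i) and (iii) are used in their proof. Condition (ii)
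follows from the mean value theorem when $\partial J^\psi$ has a locally bounded
derivative in $\psi$, and this is the derivative that their proof takes. We
impose no growth condition on derivatives of $J^\psi$.
\end{remark}

\begin{theorem}[Trajectory policy-gradient representation]\label{thm:PG}
Let $z=(t,x,i)\in\cZ^\circ$. Under Assumptions~\ref{ass:model}--\ref{ass:occ},
\begin{equation}\label{eq:PG}
\begin{aligned}
 g(z)=\E\int_t^TD_s\Big\{&S(Z_{s-},a_s)\Big[dJ^\phi(Z_s)
 +\big(\ell^\phi(Z_{s-},a_s)-\beta J^\phi(Z_{s-})\big)ds\Big]\\
 &+\gamma\nabla p^\psi(Z_{s-},a_s)\,ds\Big\}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Put $F^\psi=-\cG^\phi J^\psi$. Dynkin's formula \eqref{eq:dynkin} for $J^\psi$
under the policy $\pi^\phi$, and \eqref{eq:PE} for the policy $\pi^\psi$, give
\begin{equation}\label{eq:key}
 J^\psi(z)=\E_z^\phi\Big[D_{\tau_n}J^\psi(\tZ_{\tau_n})
 +\int_t^{\tau_n}\!D_sF^\psi(\tZ_s)\,ds\Big],\qquad
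 F^\psi=\cR^\psi+(k^\psi-k^\phi)\cdot\partial J^\psi .
\end{equation}
The factor $k^\psi-k^\phi$ vanishes at $\phi$, and $\partial J^\psi$ is
continuous there. Hence, by (iii),
\begin{equation}\label{eq:dF}
 \nabla F^\psi=\nabla\cR^\psi+(\nabla k^\psi)\cdot\partial J^\phi
 =\int_\cA\big[S\ell^\phi+\gamma\nabla p^\psi+S\,\cG^aJ^\phi\big]\pi^\phi\,d\lambda
 =\int_\cA\check r\,\pi^\phi\,d\lambda .
\end{equation}
Neither the law nor $\tau_n$ in \eqref{eq:key} depends on $\psi$, and by (ii)
the difference quotients of $J^\psi$ and $F^\psi$ are bounded up to $\tau_n$. We
may therefore differentiate under the expectation:
\[
 g(z)=\E_z^\phi\Big[D_{\tau_n}g(\tZ_{\tau_n})
 +\int_t^{\tau_n}D_s\nabla F^\psi(\tZ_s)\,ds\Big].
\]
The function $g$ is continuous, and it vanishes at time $T$ because $h$ does not
depend on $\psi$. Letting $n\to\infty$, with domination supplied by (iv), we
obtain
\begin{equation}\label{eq:relaxedPG}
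 g(z)=\E_z^\phi\int_t^TD_s\int_\cA\check r(\tZ_s,a)\,
 \pi^\phi(a\mid\tZ_s)\,\lambda(da)\,ds .
\end{equation}

Identity \eqref{eq:occ} extends to nonnegative $f$ by monotone convergence, and
hence to integrable $f$. Thus $g(z)=\E\int_t^TD_s\check r(Z_{s-},a_s)\,ds$. By
\eqref{eq:ito2}, the integral in \eqref{eq:PG} is this last integral plus
$\int_t^TD_sS(Z_{s-},a_s)\,dM^{J^\phi}_s$, which has mean zero.
\end{proof}

\begin{remark}
The theorem applies in cases where $g\notin\cC$. Take $d=L=1$,
$b=\sigma=h=0$, $\beta=\gamma=0$, and let $\lambda$ be the uniform distribution
on $\cA=[-1,1]$. Let $r=3a$ and $\pi^\psi(a\mid z)=1+af(x-\psi)$, where $f$ has
compact support, satisfies $|f|\le1/2$, and is $C^2$ but not $C^3$. Then
$J^\psi=(T-t)f(x-\psi)$, and Assumption~\ref{ass:reg} holds.
Assumption~\ref{ass:occ} holds for an action drawn once from
$\pi^\phi(\cdot\mid z)$. However, $g=-(T-t)f'(x-\phi)$ is not $C^2$ in $x$.
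\end{remark}

\subsection{Two extensions}

The proof of Theorem~\ref{thm:PG} never asks which entries of $k(z,a)$ depend on
the action. Suppose that the rates are bounded continuous functions
$q_{ij}(t,x,a)$, that the relaxed process switches at their policy averages, and
that Definition~\ref{def:adm} and Assumptions~\ref{ass:model}--\ref{ass:occ} are
imposed on this model. Then the proofs of \eqref{eq:PE} and \eqref{eq:PG} are
unchanged. So the representation remains model-free when the action affects the
switching.

We return to constant rates. Identity \eqref{eq:key} also proves that the
gradient exists, without any hypothesis of continuity of $J^\psi$ in $\psi$.

\begin{proposition}[Differentiability in the parameter]\label{prop:diff}
Let Assumption~\ref{ass:reg}(iii) hold. Suppose that, for $\psi$ near $\phi$, we
have $J^\psi\in\cC$ and, on $\cZ^\circ$,
\[
 |J^\psi_x|+|J^\psi_{xx}|\le C(1+|x|^m),\qquad
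 |k^\psi-k^\phi|+|\cR^\psi-\cR^\phi|\le C(1+|x|^m)|\psi-\phi| .
\]
Suppose also that, for each $t<T$ and $i$, the functions
$J^\psi_{xx}(t,\cdot,i)$ are equicontinuous on bounded sets. Then
$\psi\mapsto J^\psi(z)$ is differentiable at $\phi$, with gradient
\eqref{eq:relaxedPG}.
\end{proposition}

\begin{proof}
Only the entries of $k^\psi-k^\phi$ that multiply $J_x^\psi$ and $J^\psi_{xx}$
can be nonzero. Hence $|F^\psi-F^\phi|\le C'(1+|x|^{2m})|\psi-\phi|$. Subtract
from \eqref{eq:key} the same identity at $\phi$, and let $n\to\infty$. The
function $J^\psi-J^\phi$ is continuous, has polynomial growth and vanishes at
time $T$, so \eqref{eq:mom} gives
\begin{equation}\label{eq:diff}
 J^\psi(z)-J^\phi(z)=\E_z^\phi\int_t^TD_s(F^\psi-F^\phi)(\tZ_s)\,ds .
\end{equation}
In particular, $J^\psi\to J^\phi$ pointwise. By the Arzel\`a--Ascoli theorem,
$J^\psi(t,\cdot,i)\to J^\phi(t,\cdot,i)$ in $C^2$ on bounded sets. Therefore
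\eqref{eq:dF} holds, and dominated convergence in \eqref{eq:diff} completes the
proof.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under the law of the current policy, a change of policy is a change of reward.
Once the PE equation is known, this reduces the PG representation to
differentiating the single identity \eqref{eq:key} and matching occupation
measures. The coupled gradient system is not needed, and regime transitions
require no separate treatment. As in \citet{zhang2026}, occupation matching is a
hypothesis of the theorem. We have not addressed its approximation by actions
sampled on a finite grid.

\end{document}
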